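\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bbr}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Improved drift estimation in scalar ergodic diffusions:\\
an exact oracle inequality on all subintervals at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
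We estimate, on a compact interval, the Lipschitz drift of a scalar ergodic diffusion with unit diffusion coefficient observed on $[0,T]$. From any family of $\nu$ weighted least squares estimates, with or without a common shrinkage term, we construct one estimate that satisfies an oracle inequality with leading constant one and remainder $C\ln(\nu T)/T$ on all subintervals simultaneously. With high probability its global error is also no larger than that of any prescribed model selection procedure in the family. For the Pinsker weights in the trigonometric basis the order of the remainder is optimal.
\end{abstract}

\section{Introduction}

Suppose that a process on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\P)$ satisfies
\begin{equation}\label{model}
\mathrm dy_t=S(y_t)\dd t+\mathrm dw_t ,
\end{equation}
with a standard scalar Wiener process $w$ and a fixed starting point $y_0$. The drift $S$ is to be recovered on $[a,b]$ from the path $(y_t)_{0\le t\le T}$. An estimate of $S$ is often used only on a part of $[a,b]$, for instance near the current state of a market model, and this part may be unknown when the estimate is computed. The regularity of $S$ may also change from one part to another.

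Pointwise adaptive estimation of $S$ was studied by Spokoiny \cite{Sp}, and sharp adaptive estimation in a weighted quadratic risk by Dalalyan \cite{Da}. Galtchouk and Pergamenshchikov \cite{GP11} used sequential kernel estimates to turn \eqref{model} into a heteroscedastic regression. For a procedure selecting among weighted least squares estimates they proved an oracle inequality with leading constant $1+o(1)$; see \cite{GP22} for discrete data. Pchelintsev, Perelevskiy and Makarova \cite{PPM} added a shrinkage step, following \cite{Pc}.

For an interval $I\subset[a,b]$ and an estimate $\wt S$ write
\[
\|g\|_I^2=\int_I g^2(x)\dd x,\qquad \|g\|=\|g\|_{[a,b]},\qquad
\cR(\wt S,S)=\E_S\|\wt S-S\|^2 .
\]
Let $(S^*_\lambda)_{\lambda\in\Lambda}$ be the shrunk estimates and $S^*$ the one selected from the data. The main result of \cite{PPM} is the inequality
\begin{equation}\label{old}
\cR(S^*,S)\le\frac{(1+\rho)^2(1+6\rho)}{1-6\rho}\,
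\min_{\lambda\in\Lambda}\cR(S^*_\lambda,S)+o(1),\qquad 0<\rho<1/6 .
\end{equation}

Our aim is to replace \eqref{old} by a bound that is both exact and local. For any orthonormal basis and any set $\Lambda\subset[0,1]^n$ of $\nu$ weight vectors we construct an estimate $S^\circ$ such that, uniformly over the class of drifts of \cite{PPM},
\begin{equation}\label{new}
\E_S\sup_{I\subset[a,b]}\Big(\|S^\circ-S\|_I^2-\min_{\lambda\in\Lambda}\|S^*_\lambda-S\|_I^2\Big)
\le C\,\frac{\ln(\nu T)}{T}.
\end{equation}
This is Theorem~\ref{th:oracle}. Here the oracle knows both $S$ and the data, and it may choose different weights for each interval. Three further results complement \eqref{new}.
\begin{itemize}
\item On the whole of $[a,b]$ the error of $S^\circ$ does not exceed that of $S^*$, outside an event of probability $O(T^{-m})$, where $m$ is chosen in advance (Theorem~\ref{th:improve}). The improvement stated in \cite{PPM} concerns only a fixed weight vector.
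\item For the Pinsker weights of \cite{GP11} in the trigonometric basis, no estimate based on the path satisfies \eqref{new} with a remainder $o(\ln T/T)$ (Theorem~\ref{th:lower}).
\item The gain over \eqref{old} can be a power of $T$. Take the trigonometric basis, a small shrinkage term, and a family of polynomial size containing smooth dyadic filters. For every piecewise smooth drift with a kink, $S^\circ$ then has risk at most $T^{-1+o(1)}$, while every data-driven choice of a weight vector has risk of order at least $T^{-3/4}$ (Theorem~\ref{th:gain}).
\end{itemize}

For one global loss in Gaussian regression, leading constant one is known from the aggregation of affine estimates \cite{LB,DS,Be,Pe}. The closest result is that of Bellec \cite{Be}, whose remainder is proportional to $\ln\nu$. These procedures use the same combination of estimates at every point, so by Theorem~\ref{th:gain} they cannot satisfy \eqref{new} in general. Risk bounds valid on many regions at once were obtained by Chatterjee and Goswami \cite{CG} with sleeping experts \cite{FSSW}; multi-group learning \cite{TH} has a similar aim. The estimates combined in \cite{CG} predict each observation from earlier ones, and the resulting bounds consist of an approximation error and a complexity term with logarithmic factors. In \eqref{new} the competitors are fitted to all the data, their errors enter exactly, and the remainder does not depend on their degrees of freedom. We know of no earlier inequality of this kind, even in Gaussian regression.

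The main new step is a deterministic statement, Proposition~\ref{pr:glue}. It turns pairwise comparisons on overlapping intervals into a single estimate, at three times the cost of one comparison. The arXiv version of \cite{PPM} contains no proofs, and we use only its definitions.

Section~\ref{sec:reg} recalls the regression scheme. Section~\ref{sec:imp} defines $S^\circ$ and compares it with $S^*$. The oracle inequalities are stated in Section~\ref{sec:or}, and all proofs are given in Section~\ref{sec:pr}.

\section{Reduction to a discrete time regression model}\label{sec:reg}

Fix $L>1$ and $N>|a|+|b|$. As in \cite{PPM}, the class $\Sigma_{L,N}$ consists of the $L$-Lipschitz functions $S:\bbr\to\bbr$ with $|S(N)|\le L$ that are continuously differentiable for $|x|\ge N$, with $-L\le\dot S(x)\le-1/L$ there. For such $S$ the process \eqref{model} is ergodic, and its invariant density $q=q_S$ is proportional to $\exp\{2\int_0^xS\}$.

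Let $T\ge32$, and let $n=n(T)\le T$ be a positive integer with $n/T\to1$. Put
\[
\Delta=(b-a)/n,\qquad x_k=a+k\Delta,\qquad U_k=[x_k-\Delta/2,\,x_k+\Delta/2].
\]
We use parameters $t_0=t_0(T)$ and $\epsilon=\epsilon_T$ such that
\begin{equation}\label{H}
0<t_0\le T/2,\qquad t_0^{-1/8}\le\epsilon\le1,\qquad
\epsilon\to0,\qquad \sqrt{t_0}/\ln T\to\infty .
\end{equation}
These requirements follow from the conditions $\mathbf H_1)$--$\mathbf H_3)$ of \cite{PPM}. For $1\le k\le n$ set
\begin{gather*}
\wh q_k=\frac1{t_0\Delta}\int_0^{t_0}\one_{U_k}(y_s)\dd s,\qquad
H_k=(T-t_0)\,\Delta\,\big(\max(\wh q_k,\epsilon)-\epsilon^2/2\big),\\
\tau_k=\inf\Big\{t\ge t_0:\int_{t_0}^t\one_{U_k}(y_s)\dd s\ge H_k\Big\},\qquad
\Gamma=\{\max_k\tau_k\le T\},\\
Y_k=\frac{\one_\Gamma}{H_k}\int_{t_0}^{\tau_k}\one_{U_k}(y_s)\dd y_s,\qquad
\xi_k=\frac1{H_k}\int_{t_0}^{\tau_k}\one_{U_k}(y_s)\dd w_s .
\end{gather*}
Let $f_k$ be the mean of $S$ over $(x_{k-1},x_k]$. Both $f_k$ and the values of $S$ on $U_k$ are within $L\Delta/2$ of $S(x_k)$. Hence on $\Gamma$
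\begin{equation}\label{regr}
Y=f+\beta+\xi,\qquad \max_k|\beta_k|\le L\Delta ,
\end{equation}
where $\beta$ is random. The quantities
\[
\sigma_k^2=1/H_k,\qquad D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad v=\max_k\sigma_k^2
\]
are observable and $\cF_{t_0}$-measurable.

Below, $C$ denotes positive constants that may change from line to line. They may depend on $L,N,a,b,y_0$, on the sequences $n,t_0,\epsilon$, and on the numbers $m,c_0$ of Section~\ref{sec:imp}. Unless stated otherwise they depend on nothing else.

\begin{proposition}\label{pr:reg}
Let $S\in\Sigma_{L,N}$. Given $\cF_{t_0}$, the vector $\xi$ has the law $\mathcal N(0,D)$, and $v\le CT^{1/8}$. There is an event $\Omega_0\in\cF_{t_0}$ on which $C^{-1}\le\sigma_k^2\le C$ for all $k$, and
\[
\lim_{T\to\infty}T^p\sup_{S\in\Sigma_{L,N}}\P_S(\Omega_0^c\cup\Gamma^c)=0\qquad\text{for every }p>0 .
\]
\end{proposition}

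\section{Improved estimates}\label{sec:imp}

We identify $g\in\bbr^n$ with the step function equal to $g_k$ on $(x_{k-1},x_k]$. Then $\|g\|^2=\Delta|g|^2$, where $|\cdot|$ is the Euclidean norm. A \emph{block} is a nonempty set $J\subset\{1,\dots,n\}$ of consecutive integers, and $|g|_J^2=\sum_{k\in J}g_k^2$.

Let $(\phi_j)_{1\le j\le n}$ be orthonormal for the product $(g,g')_n=\Delta\sum_kg_kg'_k$. For $\lambda\in[0,1]^n$ define
\begin{equation}\label{est}
A_\lambda g=\sum_{j=1}^n\lambda(j)(g,\phi_j)_n\phi_j,\qquad
S^*_\lambda=A_\lambda Y+G,\qquad G=-c\,\frac{\Pi_dY}{\|\Pi_dY\|}.
\end{equation}
Here $\Pi_d$ is the projection on the span of $\phi_1,\dots,\phi_d$, we put $G=0$ if $\Pi_dY=0$, and $0\le c\le c_0T$ for a fixed $c_0$. For $c=0$ these are the weighted least squares estimates. The estimates of \cite{PPM} are obtained when $\lambda(1)=\dots=\lambda(d)=1$ and $c$ has a particular value $c(d)\le Cd/(T\epsilon^2)$.

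Fix a nonrandom set $\Lambda\subset[0,1]^n$ of $\nu$ elements and a number $m\ge1$. Let $\wh\lambda$ be any statistic with values in $\Lambda$, for example the selection rule of \cite{PPM}, and put $S^*=S^*_{\wh\lambda}$. We correct $S^*$ in two steps.

First we compare the estimates in pairs on every block. Put
\[
R_\lambda(k)=(S^*_\lambda(x_k)-Y_k)^2+2\sigma_k^2(A_\lambda)_{kk},\qquad
\delta=162\,v\ln(\nu T^{m+3}).
\]
Let $\cC$ be the set of $u\in\bbr^n$ such that, for all blocks $J$ and all $\lambda,\mu\in\Lambda$,
\begin{equation}\label{C}
|S^*_\lambda-u|_J^2-|S^*_\mu-u|_J^2\le
\sum_{k\in J}\big(R_\lambda(k)-R_\mu(k)\big)+\tfrac14|S^*_\lambda-S^*_\mu|_J^2+\delta .
\end{equation}
These inequalities are linear in $u$. The polyhedron $\cC$ will serve as a confidence set for $f$.

Next we look for a vector that is good on every block against every point of $\cC$. Consider the box
\[
\cB=\prod_{k=1}^n\big[\min_{\lambda\in\Lambda} S^*_\lambda(x_k),\ \max_{\lambda\in\Lambda} S^*_\lambda(x_k)\big]
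\]
and the pair $\alpha_0=(\{1,\dots,n\},\wh\lambda)$. Let $\cG$ be the set of $g\in\cB$ such that, for all $u\in\cC$, all blocks $J$ and all $\lambda\in\Lambda$,
\begin{equation}\label{G}
|g-u|_J^2+\tfrac12|g-S^*_\lambda|_J^2\le|S^*_\lambda-u|_J^2+3\delta\,\one_{\{(J,\lambda)\ne\alpha_0\}} .
\end{equation}
The quadratic margins in \eqref{C} and \eqref{G} play the same role as in $Q$-aggregation \cite{DRZ,Be}.

\begin{proposition}\label{pr:glue}
For every value of the data, the compact convex set $\cG$ is nonempty.
\end{proposition}

We can therefore define
\begin{equation}\label{So}
S^\circ=\operatorname*{argmin}_{g\in\cG}|g-S^*| .
\end{equation}
For each value of $\wh\lambda$ this is a semialgebraic, hence Borel, function of $(S^*_\lambda,R_\lambda)_{\lambda\in\Lambda}$ and $\delta$. The correction uses neither $L$ nor $N$.

\begin{theorem}\label{th:improve}
For all $T\ge32$ and $S\in\Sigma_{L,N}$, with probability at least $1-CT^{-m}$,
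\begin{equation}\label{dom}
\|S^\circ-S\|^2\le\|S^*-S\|^2-\tfrac12\|S^\circ-S^*\|^2 .
\end{equation}
Moreover,
$\cR(S^\circ,S)\le\cR(S^*,S)-\frac12\E_S\|S^\circ-S^*\|^2+CT^{-m}$.
\end{theorem}

Thus $S^\circ$ inherits every upper bound for the risk of $S^*$, up to the term $CT^{-m}$.

\section{Oracle inequalities}\label{sec:or}

Define the largest local excess error by
\[
\Reg_T=\sup_{I}\Big(\|S^\circ-S\|_I^2-\min_{\lambda\in\Lambda}\|S^*_\lambda-S\|_I^2\Big)\ge0,
\]
where $I$ runs over all subintervals of $[a,b]$. Our main result is the following.

\begin{theorem}\label{th:oracle}
For all $T\ge32$, $S\in\Sigma_{L,N}$, and any choice of the basis, of $\Lambda$ and of $\wh\lambda$,
\[
\P_S\Big(\Reg_T>C\,\frac{\ln(\nu T)}T\Big)\le CT^{-m}
\qquad\text{and}\qquad
\E_S\Reg_T\le C\,\frac{\ln(\nu T)}T .
\]
\end{theorem}

The theorem also covers weight vectors that vary in space, and weighted losses.

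\begin{corollary}\label{cor}
Under the same conditions,
\begin{equation}\label{part}
\cR(S^\circ,S)\le\E_S\inf_{p\ge1}\ \inf_{I_1,\dots,I_p}
\Big(\sum_{i=1}^p\min_{\lambda\in\Lambda}\|S^*_\lambda-S\|_{I_i}^2+Cp\,\frac{\ln(\nu T)}T\Big),
\end{equation}
where $I_1,\dots,I_p$ is a partition of $[a,b]$ into intervals. In particular,
\begin{equation}\label{glob}
\cR(S^\circ,S)\le\min_{\lambda\in\Lambda}\cR(S^*_\lambda,S)+C\,\frac{\ln(\nu T)}T .
\end{equation}
Also, for every function $\chi\ge0$ that vanishes outside $[a,b]$ and has finite total variation $V(\chi)$ on $\bbr$,
\begin{equation}\label{weight}
\int\chi\,(S^\circ-S)^2\le\min_{\lambda\in\Lambda}\int\chi\,(S^*_\lambda-S)^2+\tfrac12V(\chi)\Reg_T .
\end{equation}
\end{corollary}

Inequality \eqref{glob} is \eqref{old} with leading constant one and an explicit remainder. The function $\chi$ in \eqref{weight} need not be known. For example, it may be the weight $q_S^2$ of \cite{Da} restricted to $[a,b]$.

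The next two theorems use the following condition.

\medskip\noindent
$\mathbf{(T)}$ \emph{For large $T$, the number $n$ is odd, $c\le T^{-1/2}$, and the basis is trigonometric: $\phi_1$ is constant, and $\phi_{2l},\phi_{2l+1}$ are proportional to the cosine and sine of $2\pi l(x_k-a)/(b-a)$.}
\medskip

\begin{theorem}\label{th:lower}
Assume $\mathbf{(T)}$. Suppose that, for a fixed $\gamma>0$, some $\omega=\omega_T\le T^{1/3}$ and all large $T$, the set $\Lambda$ contains vectors $\lambda^0,\lambda^1$ with
\begin{equation}\label{two}
1+|\lambda^0|^2\le T^{-\gamma}\omega,\qquad |\lambda^1|^2\le\omega,\qquad
\lambda^1(1)=1,\qquad 1-\lambda^1(j)\le j/\omega\quad(j\le n).
\end{equation}
Then, with the infimum taken over all estimates based on $(y_t)_{0\le t\le T}$,
\[
\liminf_{T\to\infty}\frac T{\ln T}\,\inf_{\wt S}\sup_{S\in\Sigma_{L,N}}\sup_I
\Big(\E_S\|\wt S-S\|_I^2-\min_{\lambda\in\Lambda}\E_S\|S^*_\lambda-S\|_I^2\Big)>0 .
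\]
\end{theorem}

If also $\ln\nu=O(\ln T)$, the remainder in Theorem~\ref{th:oracle} therefore has the optimal order. This applies to the Pinsker family of \cite{GP11}, which has at most $\ln^{5/2}n$ elements. Its weights equal $1$ for $j\le[\omega/\ln(n+2)]+1$ and $(1-(j/\omega)^k)_+$ for larger $j$. Here $1\le k\le\sqrt{\ln n}$, and $\omega=T^{1/(2k+1)+o(1)}$ for fixed $k$. Taking $k=3$ for $\lambda^0$ and $k=2$ for $\lambda^1$ gives \eqref{two}. For this family $d\le T^{1/3+o(1)}$, and $\mathbf H_3)$ gives $1/\epsilon=T^{o(1)}$, so the value $c(d)$ of \cite{PPM} is allowed in $\mathbf{(T)}$.

Finally we measure the gain over global procedures. Fix an even $C^\infty$ function $\varphi:\bbr\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Put
\begin{equation}\label{dyad}
\lambda_\omega(j)=\varphi([j/2]/\omega),\qquad \omega\in\{1,2,4,\dots\},\quad\omega\le n/2 .
\end{equation}
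These $O(\ln T)$ vectors can be added to any family without changing the order of the remainder in Theorem~\ref{th:oracle}.

\begin{theorem}\label{th:gain}
Assume $\mathbf{(T)}$, let $\Lambda$ contain the vectors \eqref{dyad}, and let $\ln\nu=O(\ln T)$. Let $S\in\Sigma_{L,N}$ be of class $C^\infty$ on each of finitely many closed intervals covering $[a,b]$. Then
\[
\cR(S^\circ,S)=O(T^{-1+\eta})\qquad\text{for every }\eta>0 .
\]
Suppose moreover that the periodic extension of $S|_{(a,b]}$ is not $C^\infty$, and let $r\ge1$ be the least integer such that its derivative of order $r-1$ has a jump. Then
\[
\liminf_{T\to\infty}\,T^{1-1/(2r)}\,\E_S\inf_{\lambda\in[0,1]^n}\|S^*_\lambda-S\|^2>0 .
\]
\end{theorem}

A kink gives $r\le2$, and the Ornstein--Uhlenbeck drift gives $r=1$. The lower bound covers the procedure of \cite{PPM} and all data-driven convex combinations of the $S^*_\lambda$. The advantage of spatial adaptation for piecewise smooth functions is classical \cite{DJ}. Here it follows from the oracle inequality, with no change of basis.

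\section{Proofs}\label{sec:pr}

We may assume that $T$ is large. Bounded values of $T$ are covered by increasing $C$, using the moment bound \eqref{crude} below, which holds for all $T\ge32$.

\subsection{Proof of Proposition \ref{pr:reg}}

We need a concentration inequality of the type obtained in \cite{GP07}, and include a proof for our class.

\begin{lemma}\label{le:occ}
For $S\in\Sigma_{L,N}$ we have $C^{-1}\le q\le C$ on $[a-1,b+1]$. Let $U\subset[a-1,b+1]$ be an interval, $\psi=\one_U/|U|$ and $\bar q=\int\psi q$. Then for $s\ge0$, $t\ge s+1$ and $z>0$,
\[
\P_S\Big(\Big|\frac1{t-s}\int_s^t\psi(y_r)\dd r-\bar q\Big|>z\Big)\le Ce^{-(t-s)z^2/C}.
\]
\end{lemma}

\begin{proof}
There is $K=K(L,N)$ such that $|S(x)|\le K+L|x|$ and $xS(x)\le K|x|-x^2/L$. This gives the bounds on $q$. It also gives
\begin{equation}\label{ratio}
q(x')/q(x)\le\exp\{2K|x'-x|-(x'-x)^2/L\}
\quad\text{if }0\le x\le x'\text{ or }x'\le x\le0 .
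\end{equation}
Define $\Phi$, up to a constant, by
\[
\Phi'(x)=\frac2{q(x)}\int_{-\infty}^x(\psi-\bar q)q=-\frac2{q(x)}\int_x^\infty(\psi-\bar q)q .
\]
Use the first expression for $x\le0$ and the second for $x\ge0$. The right side of \eqref{ratio} is bounded and integrable in $x'$, and $\int\psi=1$, so $|\Phi'|\le C$. The function $\Phi'$ is locally absolutely continuous, and $\frac12\Phi''+S\Phi'=\psi-\bar q$ almost everywhere. By It\^o's formula,
\[
\int_s^t(\psi(y_r)-\bar q)\dd r=\Phi(y_t)-\Phi(y_s)-\int_s^t\Phi'(y_r)\dd w_r .
\]
The stochastic integral has bracket at most $C(t-s)$, so it satisfies the required tail bound. For $W(x)=e^{x^2/(2L)}$ we have
\[
\tfrac12W''+SW'\le\Big(\frac1{2L}+\frac{K|x|}L-\frac{x^2}{2L^2}\Big)W\le C-W .
\]
Applying It\^o's formula to $e^tW(y_t)$, with localization and Fatou's lemma, gives $\sup_t\E_SW(y_t)\le C$. Since $|\Phi(y_t)-\Phi(y_s)|\le C(|y_t|+|y_s|)$ and $t-s\ge1$, Markov's inequality finishes the proof.
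\end{proof}

By ergodicity all $\tau_k$ are finite. The intervals $U_k$ meet only at endpoints, where the process spends zero time. So for $u\in\bbr^n$ the variable $\sum_ku_k\xi_k$ is the terminal value of a continuous martingale started at $t_0$, with total bracket $\sum_ku_k^2\sigma_k^2$. This bracket is $\cF_{t_0}$-measurable. It is bounded, because $\sigma_k^2\le4/((b-a)\epsilon)\le CT^{1/8}$. The complex exponential martingale now shows that the conditional characteristic function of $\xi$ is that of $\mathcal N(0,D)$.

Let $\bar q_k$ be the mean of $q$ over $U_k$, and put $\Omega_0=\{\max_k|\wh q_k-\bar q_k|\le\epsilon^2/4\}$. On $\Omega_0$ we have $\wh q_k\ge\epsilon$ for large $T$. Hence $C^{-1}\le H_k\le C$ and
\[
H_k\le(T-t_0)\Delta(\bar q_k-\epsilon^2/4).
\]
If in addition $\tau_k>T$, the time spent in $U_k$ during $[t_0,T]$ is less than $H_k$. Apply Lemma~\ref{le:occ} on $[0,t_0]$ and on $[t_0,T]$ with $z=\epsilon^2/4$. We obtain
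\[
\P_S(\Omega_0^c\cup\Gamma^c)\le Cn\,e^{-t_0\epsilon^4/C}\le CTe^{-\sqrt{t_0}/C},
\]
and \eqref{H} gives the claim. \qed

\subsection{Proof of Proposition \ref{pr:glue}}

If $\cC$ is empty, then $\cG=\cB$. Assume that $\cC$ is nonempty. For a pair $\alpha=(J,\lambda)$ write $J_\alpha=J$, $h_\alpha(k)=S^*_\lambda(x_k)$ and $R_\alpha=R_\lambda$. For $g\in\cB$ put
\[
F_\alpha(g)=\sup_{u\in\cC}\big(|g-u|_{J_\alpha}^2-|h_\alpha-u|_{J_\alpha}^2\big)+\tfrac12|g-h_\alpha|_{J_\alpha}^2 .
\]
The coordinate $u_k$ enters only through $2u_k(h_\alpha(k)-g_k)$. This term vanishes if the $k$th side of $\cB$ is a point. Otherwise $u_k$ is bounded on $\cC$, by \eqref{C} with $J=\{k\}$. So $F_\alpha$ is finite, continuous and convex on $\cB$.

We need $g\in\cB$ with $F_\alpha(g)\le3\delta\one_{\{\alpha\ne\alpha_0\}}$ for all $\alpha$. By the minimax theorem it suffices to show that
\begin{equation}\label{dual}
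\min_{g\in\cB}\sum_\alpha p_\alpha F_\alpha(g)\le3\delta(1-p_{\alpha_0})
\end{equation}
for every probability vector $(p_\alpha)$. By continuity we may assume that all $p_\alpha$ are positive.

\emph{Step 1: a random piecewise estimate.}
Give the pairs $\alpha$ independent exponential clocks with rates $p_\alpha$. In this proof $\P$ and $\E$ refer to the clocks only. Let $\pi(k)$ be the pair whose clock rings first among those with $k\in J_\alpha$. Then
\begin{equation}\label{law}
\P(\pi(k)=\alpha)=\frac{p_\alpha\one_{\{k\in J_\alpha\}}}{P_k},\qquad
P_k=\sum_{\alpha:\,k\in J_\alpha}p_\alpha .
\end{equation}
Put
\[
\wt g_k=h_{\pi(k)}(k),\qquad g_k=\E\wt g_k,\qquad V_k=\E(\wt g_k-g_k)^2,\qquad
\bar R(k)=\E R_{\pi(k)}(k).
\]
Clearly $g\in\cB$. The vector $g$ is the sleeping experts average of \cite{FSSW}. Using common clocks for all $k$ is the consistent sampling device of \cite{Br,KT}.

Split $J_\alpha$ into maximal blocks on which $\pi$ is constant, and let $n_\alpha$ be the number of these blocks on which $\pi\ne\alpha$. Summing \eqref{C} over them, we get for every $u\in\cC$
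\[
|\wt g-u|_{J_\alpha}^2-|h_\alpha-u|_{J_\alpha}^2\le
\sum_{k\in J_\alpha}\big(R_{\pi(k)}(k)-R_\alpha(k)\big)+\tfrac14|\wt g-h_\alpha|_{J_\alpha}^2+\delta n_\alpha .
\]
Take expectations and use $\E(\wt g_k-z)^2=(g_k-z)^2+V_k$. This gives
\[
F_\alpha(g)\le\sum_{k\in J_\alpha}\Big[\bar R(k)-R_\alpha(k)+\tfrac34\big((g_k-h_\alpha(k))^2-V_k\big)\Big]+\delta\,\E n_\alpha .
\]
For fixed $k$, the square bracket has mean zero when $\alpha$ has the law \eqref{law}. Therefore
\begin{equation}\label{count0}
\sum_\alpha p_\alpha F_\alpha(g)\le\delta\sum_\alpha p_\alpha\E n_\alpha .
\end{equation}

\emph{Step 2: the mean number of pieces.}
For $1\le k<n$, let $Q_k$ be the total mass of the pairs whose block contains both $k$ and $k+1$. Let $Q'_k$ be the mass of those whose block contains exactly one of them. If the first clock among these two groups belongs to the first group, then $\pi(k)=\pi(k+1)$. Hence
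\[
\P(\pi(k)\ne\pi(k+1))\le\frac{Q'_k}{Q_k+Q'_k}.
\]
Let $s_\alpha$ be the number of $k$ with $k,k+1\in J_\alpha$ and $\pi(k)\ne\pi(k+1)$. Then
\[
\sum_\alpha p_\alpha\E s_\alpha\le\sum_{k=1}^{n-1}\frac{Q_kQ'_k}{Q_k+Q'_k}\le\sum_{k=1}^{n-1}Q'_k .
\]
We have $n_\alpha\le1+s_\alpha$ for every $\alpha$, and $n_{\alpha_0}\le\one_{\{\pi(1)\ne\alpha_0\}}+s_{\alpha_0}$. Put $Q'_0=P_1-p_{\alpha_0}$. By \eqref{law},
$p_{\alpha_0}\P(\pi(1)\ne\alpha_0)=p_{\alpha_0}Q'_0/P_1\le Q'_0$. Thus
\[
\sum_\alpha p_\alpha\E n_\alpha\le(1-p_{\alpha_0})+\sum_{k=0}^{n-1}Q'_k .
\]
The pair $\alpha_0$ does not contribute to the last sum. Every other pair contributes its mass at most twice, once for each end of its block. So the right side is at most $3(1-p_{\alpha_0})$, and \eqref{count0} gives \eqref{dual}. \qed

\subsection{Proofs of Theorems \ref{th:improve} and \ref{th:oracle} and of Corollary \ref{cor}}

The next lemma is a heteroscedastic form of the deviation bound used in \cite{Be}.

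\begin{lemma}\label{le:gauss}
Let $\xi\sim\mathcal N(0,D)$, where $D$ is diagonal with entries in $(0,v]$. Let $X=f+\xi$ with $f$ fixed, and let $B$ be a fixed matrix of operator norm at most $1$. For $z>0$, with probability at least $1-e^{-z}$,
\begin{equation}\label{dev}
2\langle BX,\xi\rangle-2\tr(BD)\le\tfrac15|BX|^2+80vz .
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=D^{-1/2}\xi$, $\theta=1/(20v)$ and $F=\theta D^{1/2}BX$. Then $F$ is an affine function of $\zeta$ whose linear part $M=\theta D^{1/2}BD^{1/2}$ has norm at most $1/20$. The change of variables $\zeta\mapsto\zeta-F$ gives
\[
\E e^{\langle F,\zeta\rangle-|F|^2/2}=\det(\mathrm{Id}-M)^{-1}\le e^{\tr M+\tr M^\top M}.
\]
For the last step, expand the logarithm and use $|\tr M^k|\le20^{2-k}\tr M^\top M$ for $k\ge2$. A direct Gaussian integration gives
\[
\E e^{-3|F|^2/2}\le\det(\mathrm{Id}+3M^\top M)^{-1/2}\le e^{-\tr M^\top M},
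\]
because $\ln(1+3s)\ge2s$ on $[0,1/4]$. By the Cauchy--Schwarz inequality,
\[
\E\exp\big\{\tfrac12(\langle F,\zeta\rangle-\tr M)-|F|^2\big\}\le1 .
\]
Here $\langle F,\zeta\rangle-\tr M=\theta(\langle BX,\xi\rangle-\tr(BD))$ and $|F|^2\le\theta^2v|BX|^2$. Markov's inequality gives \eqref{dev}.
\end{proof}

\emph{The confidence set.}
Put $z=2\ln(\nu T^{m+3})$, so that $\delta=81vz$. Consider the matrices $B=\operatorname{diag}(\one_J)(A_\lambda-A_\mu)$. There are at most $n^2\nu^2$ of them, and each has norm at most $1$. Let $\Omega_1$ be the part of $\Omega_0\cap\Gamma$ on which $|\xi|^2\le4nv$ and \eqref{dev} holds for all these matrices. Condition on $\cF_{t_0}$ and use Proposition~\ref{pr:reg}, Lemma~\ref{le:gauss} and the chi-square bound $\P_S(|\xi|^2>4nv)\le e^{-n/2}$. We get
\begin{equation}\label{bad}
\P_S(\Omega_1^c)\le CT^{-2m-4}.
\end{equation}

We claim that $f\in\cC$ on $\Omega_1$. The term $G$ cancels in $S^*_\lambda-S^*_\mu$, so \eqref{C} with $u=f$ is equivalent to
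\begin{equation}\label{need}
2\langle BY,Y-f\rangle-2\tr(BD)\le\tfrac14|BY|^2+\delta .
\end{equation}
By \eqref{regr}, $Y=X+\beta$, and therefore
\[
\langle BY,Y-f\rangle=\langle BX,\xi\rangle+\langle B\beta,\xi\rangle+\langle BY,\beta\rangle .
\]
Combine \eqref{dev} with $|BX|^2\le\frac98|BY|^2+9|\beta|^2$ and $2\langle BY,\beta\rangle\le\frac1{40}|BY|^2+40|\beta|^2$. The left side of \eqref{need} is then at most
\[
\tfrac14|BY|^2+80vz+42|\beta|^2+2|\beta||\xi| .
\]
On $\Omega_1$ we have $|\beta|^2\le C/n$, $|\xi|^2\le Cn$ and $v\ge1/C$. So the last two terms sum to at most $vz$ for large $T$, which proves the claim.

\emph{Bounds on $\Omega_1$.}
On this event \eqref{G} holds with $g=S^\circ$ and $u=f$. The function $f$ is the orthogonal projection of $S$ on the step functions, so $\|g-S\|^2=\Delta|g-f|^2+\|f-S\|^2$ for every $g\in\bbr^n$. Hence \eqref{G} for the pair $\alpha_0$ is exactly \eqref{dom}.

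Now fix $\lambda$ and consider the step function
\[
\Psi=(S^\circ-f)^2-(S^*_\lambda-f)^2+\tfrac12(S^\circ-S^*_\lambda)^2 .
\]
Its primitive is piecewise linear. So the maximum of $\int_I\Psi$ over intervals $I$ is either zero or attained at an interval with endpoints on the grid. By \eqref{G} it is at most $3\Delta\delta$. Furthermore,
\[
(S^\circ-S)^2-(S^*_\lambda-S)^2
=\Psi-\tfrac12(S^\circ-S^*_\lambda)^2+2(S^\circ-S^*_\lambda)(f-S)\le\Psi+2(f-S)^2 .
\]
Therefore, on $\Omega_1$,
\begin{equation}\label{good}
\Reg_T\le3\Delta\delta+2(b-a)L^2\Delta^2\le C\ln(\nu T)/T .
\end{equation}

\emph{The exceptional event.}
For $g\in\cB$ we have $|g_k-G_k|\le\max_\lambda|A_\lambda Y|\le|Y|$, and $\|G\|\le c_0T$. Together with \eqref{regr} and Proposition~\ref{pr:reg} this gives
\begin{equation}\label{crude}
\Xi:=\|S^\circ-S\|^2+\|S^\circ-S^*\|^2\le C(T^2+|Y|^2),\qquad \E_S\Xi^2\le CT^4 .
\end{equation}
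By \eqref{bad} and the Cauchy--Schwarz inequality, $\E_S\Xi\one_{\Omega_1^c}\le CT^{-m}$. Since $\Reg_T\le\Xi$ and $m\ge1$, both theorems follow.

To obtain \eqref{part}, apply \eqref{good} to each interval of the partition on $\Omega_1$, and use the bound for $\E_S\Xi\one_{\Omega_1^c}$ on the complement. The case $p=1$ gives \eqref{glob}. For \eqref{weight} write $\chi=\int_0^\infty\one_{\{\chi>t\}}\dd t$. By the coarea formula, for almost every $t$ the set $\{\chi>t\}$ is, up to a null set, a union of $p(t)$ disjoint intervals, and $\int_0^\infty p(t)\dd t\le V(\chi)/2$. Apply the definition of $\Reg_T$ to each of these intervals and integrate in $t$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

From now on $s=(S(x_k))_{k\le n}$ and $\theta_j=(s,\phi_j)_n$.

\begin{lemma}\label{le:var}
Under $\mathbf{(T)}$, for all $S\in\Sigma_{L,N}$, $\lambda\in[0,1]^n$ and intervals $I\subset[a,b]$,
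\[
\E_S\|S^*_\lambda-S\|_I^2\le C\Big(\|A_\lambda s-s\|_I^2+\frac{|I|\,|\lambda|^2+1}T\Big).
\]
\end{lemma}

\begin{proof}
On $\Gamma$, the function $S^*_\lambda-S$ differs from $(A_\lambda s-s)+A_\lambda\xi$ by
$A_\lambda(f-s+\beta)+(s-S)+G$, whose norm is at most $CT^{-1/2}$. Proposition~\ref{pr:reg} gives $\E_Sv\le C$, so
\[
\E_S(A_\lambda\xi)_k^2\le\E_Sv\cdot\Delta\sum_j\lambda^2(j)\phi_j^2(x_k)\le C|\lambda|^2/T .
\]
On $\Gamma^c$ we have $S^*_\lambda=0$, and this event contributes at most $C\P_S(\Gamma^c)\le C/T$.
\end{proof}

We use a two-point argument in the manner of \cite{Le,BL}. Put $N'=\max(|a|+|b|,N-1)$ and $S_0(x)=-\operatorname{sign}(x)(|x|-N')_+$. Then $S_0\in\Sigma_{L,N}$ and $S_0=0$ on $[a,b]$. Divide $[a,b]$ into $M=[\omega/\sqrt{\ln T}]$ intervals $I_i$ of equal length $\ell$. Let $\psi_i$ be the symmetric tent function supported on $I_i$ with
\[
\|\psi_i\|^2=\varrho^2:=\kappa\,\frac{\ln T}T ,
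\]
where $\kappa\in(0,1)$ will be fixed below. Its squared height is $3\varrho^2/\ell$. Its squared slope is $12\varrho^2/\ell^3$, which tends to zero because $\omega\le T^{1/3}$. Thus $S_i=S_0+\psi_i\in\Sigma_{L,N}$. Write $\P_i,\E_i$ for the law of the path and the expectation under $S_i$.

\emph{The oracle under $S_i$.}
We have $S_i(a)=S_i(b)=0$. The discrete Parseval identity for cyclic differences and the Cauchy--Schwarz inequality give
\[
\frac{16}{n^2}\sum_j[j/2]^2\theta_j^2\le\sum_j4\sin^2\Big(\frac{\pi[j/2]}n\Big)\theta_j^2
=\Delta\sum_{k=1}^n\big(S_i(x_k)-S_i(x_{k-1})\big)^2\le\Delta^2\|\dot\psi_i\|^2 .
\]
By \eqref{two}, $1-\lambda^1(j)\le3[j/2]/\omega$ for all $j$. Hence
$\|A_{\lambda^1}s-s\|^2\le C\varrho^2/(\omega\ell)^2\le C/T$. Lemma~\ref{le:var} now yields, uniformly in $i\ge1$,
\begin{equation}\label{orc}
\E_i\|S^*_{\lambda^1}-S_i\|_{I_i}^2\le C(\omega\ell+1)/T\le C\sqrt{\ln T}/T=o(\varrho^2).
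\end{equation}

\emph{An arbitrary estimate.}
Suppose that the double supremum in the theorem is at most $\varrho^2/16$ for some $\wt S$. Take $S=S_0$, $I=[a,b]$ and $\lambda=\lambda^0$. By Lemma~\ref{le:var} and \eqref{two}, for large $T$,
\[
\E_0\|\wt S\|^2\le C(1+|\lambda^0|^2)/T+\varrho^2\le CT^{-\gamma}\omega\varrho^2 .
\]
So for some $i\ge1$ the event $\mathcal E=\{\|\wt S\|_{I_i}\ge\varrho/2\}$ satisfies
$\P_0(\mathcal E)\le CT^{-\gamma}\omega/M\le T^{-\gamma/2}$.

Lemma~\ref{le:occ} implies $\E_i\int_0^T\one_{I_i}(y_t)\dd t\le C\ell T$. By Girsanov's theorem, the Kullback--Leibler divergence of $\P_i$ from $\P_0$ is
\[
\tfrac12\E_i\int_0^T\psi_i^2(y_t)\dd t\le C\kappa\ln T,
\]
with $C$ independent of $\kappa$. The divergence is at least $\P_i(\mathcal E)\ln(1/\P_0(\mathcal E))-\ln2$. Choosing $\kappa$ small in terms of $\gamma$, we obtain $\P_i(\mathcal E)\le1/2$ for large $T$. Outside $\mathcal E$ we have $\|\wt S-S_i\|_{I_i}\ge\varrho/2$, so $\E_i\|\wt S-S_i\|_{I_i}^2\ge\varrho^2/8$. Together with \eqref{orc}, this contradicts the assumption on $\wt S$ for large $T$. \qed

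\subsection{Proof of Theorem \ref{th:gain}}

To shorten notation we take $[a,b]=[0,1]$; the general case changes only constants. Constants may now also depend on $S$, $\varphi$ and $\eta$. Let $\bar S$ be the periodic extension of $S|_{(0,1]}$. Let $Z$ be the finite set of endpoints of the smooth pieces, including $0$ and $1$, and put $\ell_k=\operatorname{dist}(x_k,Z)$.

\emph{The upper bound.}
Let $\check\varphi$ be the inverse Fourier transform of $\varphi$, and put $K_l=(\omega/n)\check\varphi(\omega l/n)$ for $l\in\mathbb Z$. These are the Fourier coefficients of $t\mapsto\varphi(nt/\omega)$ on $[-1/2,1/2]$. Hence
\[
(A_{\lambda_\omega}s)_k=\sum_{l\in\mathbb Z}K_l\,\bar S(x_k-l/n).
\]
Since $\varphi=1$ near zero, $\sum_lK_l=1$ and $\sum_ll^pK_l=0$ for all integers $p\ge1$. Since $\check\varphi$ decreases rapidly, $\sum_l|K_l||l/n|^p\le C_p\omega^{-p}$.

If $\ell_k>0$, then $\bar S(x_k+t)$ differs from its Taylor polynomial of degree $p-1$ at $t=0$ by at most $C_p|t/\ell_k|^p$, for all real $t$. For $|t|<\ell_k$ this is Taylor's formula. For $|t|\ge\ell_k$ it holds because $\bar S$ and the Taylor coefficients are bounded. Therefore
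\begin{equation}\label{bias}
|(A_{\lambda_\omega}s-s)_k|\le C_p\min\{1,(\omega\ell_k)^{-p}\}.
\end{equation}

Let $\omega_k$ be the largest power of two not exceeding $\min(n/2,T^\eta/\ell_k)$, and fix $p\ge1/(2\eta)$. The sequence $(\omega_k)$ is constant on each of $O(\ln T)$ blocks covering $\{1,\dots,n\}$. We use this partition in \eqref{part}, with the weights $\lambda_{\omega_k}$, and apply Lemma~\ref{le:var} to each piece.

There are $O(T^\eta)$ indices with $\ell_k<2T^\eta/n$, and by \eqref{bias} they contribute $O(T^{\eta-1})$ to the squared bias. For the other indices $\omega_k\ell_k\ge T^\eta/2$, so they contribute $O(1/T)$. As $|\lambda_\omega|^2\le2\omega$, the remaining terms sum to at most
\[
\frac CT\Big(\frac1n\sum_k\omega_k+\ln T\Big)\le CT^{\eta-1}\ln T .
\]
The remainder in \eqref{part} is $O(\ln^2T/T)$. Since $\eta$ is arbitrary, the upper bound follows.

\emph{The lower bound.}
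Put $\wh\theta_j=(Y,\phi_j)_n$. For every $\lambda\in[0,1]^n$,
\begin{equation}\label{sign}
\|S^*_\lambda-S\|^2\ge\tfrac12\|A_\lambda Y-s\|^2-\frac CT
\ge\tfrac12\sum_j\theta_j^2\,\one_{\{\wh\theta_j\theta_j\le0\}}-\frac CT .
\end{equation}
On $\Gamma$ we have $\wh\theta_j=\theta_j+(\xi,\phi_j)_n+O(1/n)$. Given $\cF_{t_0}$, the middle term is centered Gaussian, with variance at least $1/(CT)$ on $\Omega_0$. So for each fixed $C'$, the probabilities $\P_S(\wh\theta_j\theta_j\le0)$ are bounded away from zero, uniformly over large $T$ and over all $j$ with $|\theta_j|\le C'T^{-1/2}$.

It remains to find enough such coefficients. We have $\theta_{2l}^2+\theta_{2l+1}^2=2|e_l|^2$, where $e_l=n^{-1}\sum_kS(k/n)e^{-2\pi\mathrm ilk/n}$. Replace this Riemann sum by the integral and integrate by parts $r+1$ times:
\[
e_l=(2\pi\mathrm il)^{-r}\sum_{z\in Z\setminus\{1\}}\iota_ze^{-2\pi\mathrm ilz}+O(l^{-r-1}+l/n),
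\]
where $\iota_z$ is the jump of $\bar S^{(r-1)}$ at $z$. Let $M=[\kappa T^{1/(2r)}]$ with a fixed $\kappa\in(0,1)$, and consider $M<l\le2M$. In this range the error term is at most $C(M^{-1}+\kappa^2)M^{-r}$. The mean square modulus of the sum over $z$ in this range tends to $\sum_z\iota_z^2>0$, because the points $z$ are distinct modulo one. For small $\kappa$ and large $T$ it follows that
\[
\sum_{M<l\le2M}|e_l|^2\ge M^{1-2r}/C,\qquad
\max_{M<l\le2M}|e_l|\le CM^{-r}=O(T^{-1/2}).
\]
Take the infimum over $\lambda$ in \eqref{sign}, and then the expectation. Since $M^{1-2r}$ is of order $T^{-1+1/(2r)}$, the lower bound follows. \qed

\end{document}
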